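# The Least Bias of Class-prior Estimation from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized $L_1$-distance of du Plessis, Niu and Sugiyama (2016) removes the over-estimation of the class prior at the population level. We ask how much of the bias that remains with $N$ samples can be removed. With $b$ basis functions, their method estimates the smallest of $b$ ratios of means. We show that, once $b\ge N^3$, every estimator of this quantity has worst-case bias at least of order $\sqrt{\log b/N}$, however large its variance. Our main result is that the class prior itself escapes this lower bound. If some unknown basis function has a fixed positive mean on the positive class and vanishes on the negative class, then the smallest ratio is the class prior, and the least worst-case bias is $1/N$ up to a factor polynomial in $\log b$ and $\log N$. No smoothness is assumed, and the upper bound extends to infinite bases of finite VC dimension. We also prove that the improvement requires estimators with values far outside $[0,1]$.

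## 1 Introduction

Consider two independent datasets of size $N\ge3$,
$$
\{x_i\}_{i=1}^N\overset{\text{i.i.d.}}{\sim}P_1,\qquad \{x'_i\}_{i=1}^N\overset{\text{i.i.d.}}{\sim}P=\pi P_1+(1-\pi)P_{-1}.
$$
The class-wise distributions $P_1,P_{-1}$ and the class prior $\pi\in[0,1]$ are unknown. Given $b\ge2$ basis functions $\varphi_\ell$ with values in $[0,1]$, put
$$
a_\ell=\int\varphi_\ell\,dP_1,\qquad u_\ell=\int\varphi_\ell\,dP,\qquad \beta_\ell(\theta)=\theta a_\ell-u_\ell ,
$$
and let hats denote sample averages. du Plessis et al. (2016) showed that partial matching under common $f$-divergences systematically over-estimates $\pi$ when the classes overlap. Their remedy is the penalized $L_1$-distance estimator
$$
\hat\theta_\lambda=\arg\min_{0\le\theta\le1}\ \frac1\lambda\sum_{\ell=1}^b\max\{0,\hat\beta_\ell(\theta)\}^2-\theta+1 .
$$
They proved bounds of order $N^{-1/2}$ relative to the population version of this objective, whose minimizer they call the best possible estimate. As $\lambda\to0$, that minimizer tends to
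$$
\theta^\circ=\min\Big\{1,\ \inf_\ell u_\ell/a_\ell\Big\}\ \ge\ \pi,
$$
where a ratio with zero denominator is $+\infty$.

Fix $\gamma\in(0,1]$. We distinguish two classes of problems:

- $\mathcal P$ contains the problems with $a_\ell\ge\gamma$ for all $\ell$.
- $\mathcal A$ contains the problems in which some unknown $\ell$ has $a_\ell\ge\gamma$ and $\int\varphi_\ell\,dP_{-1}=0$.

In $\mathcal A$, such a $\varphi_\ell$ is supported where the classes do not overlap. We call it an *anchor*, and it forces $\theta^\circ=\pi$. For a class $\mathcal Q$ and $K\in[1,\infty]$, the least systematic error is
$$
\mathrm{Bias}_K(\mathcal Q)=\inf_{T:\ |T|\le e^K}\ \sup_{\mathcal Q}\ \big|\mathbb E\,T-\theta^\circ\big| .
$$
When $K=\infty$, all integrable estimators $T$ are allowed. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal, and
$$
\rho=\sqrt{\frac{\log b}{\gamma N}},\qquad \kappa=\min\{K,N\}.
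$$

We first construct an estimator whose bias on $\mathcal A$ is $1/N$ up to logarithmic factors, for fixed $\gamma$. We then show that this order is optimal and, for large bases, out of reach of $[0,1]$-valued estimators. Finally, we determine the least bias on $\mathcal P$ up to logarithmic factors, and find that no improvement is possible there when $b\ge N^3$. Table 1 summarizes the results.

**Table 1.** Order of the least bias for the worst basis, when $\gamma\le1/4$ is fixed and $N^8\le b\le\exp(\mathrm{polylog}\,N)$.

| Target | $[0,1]$-valued estimators | All estimators |
|---|---|---|
| Best possible estimate $\theta^\circ$ on $\mathcal P$ | $\sqrt{\log b/N}$ | $\sqrt{\log b/N}$ |
| Class prior $\pi$ on $\mathcal A\cap\mathcal P$ | $\sqrt{\log b/N}$ | $N^{-1}\,\mathrm{polylog}\,N$ |

## 2 Class-prior estimation via virtual samples

We begin with the error of the existing method. Next we show that certain statistics of nearly $N^2$ observations can be reproduced in expectation from only $N$ observations. The remaining two subsections build such a statistic for the class prior.

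### 2.1 Error of the penalized $L_1$-distance estimator

Let $\hat\theta_0=\min\{1,\min_\ell\hat u_\ell/\hat a_\ell\}$. The following routine bound is our benchmark.

**Proposition 1.** *On $\mathcal P$, we have $\mathbb E|\hat\theta_\lambda-\theta^\circ|\le C\rho$ for $0\le\lambda\le\gamma^2\rho$.*

### 2.2 Virtual samples

Attach an independent uniform variable $t\in[0,1)$ to every point, and replace $\varphi_\ell$ by the indicator of $A_\ell=\{(x,t):t<\varphi_\ell(x)\}$. This preserves all means, and the extra randomness can be averaged out of any estimator. We therefore work with sets. Let $V\ge1$ bound the VC dimension of $\{A_\ell\}$. For a finite basis, one may take $V=\lfloor\log_2b\rfloor$.

Write $\omega_i=(x_i,x_i')$. A statistic $S$ of $M$ pairs has *weight at most $W$* if it is a finite sum
$$
S=\sum_j\alpha_j\prod_{i=1}^Mw_j(\omega_i),\qquad \sum_j|\alpha_j|\le W,
$$
with complex $\alpha_j$ and complex functions $|w_j|\le1$. Weights add under sums, multiply under products, and bound $|S|$.

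A *bit* is a $\{0,1\}$-valued function of the two counts $\#\{i:x_i\in B\}$ and $\#\{i:x'_i\in B\}$, for one set $B$. Every bit has weight at most $M+1$, by Fourier expansion on $\mathbb Z_{M+1}^2$, Parseval's identity and the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $D,M$ be positive integers with $D^2\ge16M$. There is a function $h$ with $|h|\le e^{3D}$ such that, for i.i.d. $w_1,\dots,w_{2D}$ with any distribution on the closed complex unit disc,*
$$
\big|\mathbb E\,h(w_1,\dots,w_{2D})-(\mathbb E\,w_1)^M\big|\le e^{-D^2/(16M)} .
$$

**Lemma 2.** *Let $8\le\kappa'\le n$, $1\le H\le\kappa'/2$ and $M\le n\kappa'/(8192H)$. For every real statistic $S$ of $M$ i.i.d. pairs with weight at most $e^H$, there is a real statistic $T$ of $n$ pairs such that $|T|\le e^{\kappa'}$ and $|\mathbb ET-\mathbb ES|\le e^{-H}$ under every distribution.*

We call the $M$ pairs a *virtual sample*, since they are never observed, and mark their averages by tildes. Lemma 2 is useful only if $S$ has small weight. The minimum of $b$ ratios does not have this property, so the class prior must be computed in another way.

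### 2.3 Descent to the non-overlapping region

Set
$$
\Lambda=\lceil 200\,V\log N/\gamma\rceil,\qquad \nu=(1-\pi)P_{-1}.
$$
Split the data into three parts of $N_0=\lfloor N/3\rfloor$ pairs. Let $\mathcal C$ contain one set $A_\ell$ for each trace of the family on the points of the first part. Sauer's lemma gives $|\mathcal C|\le N^V\le2^{\Lambda-1}$. For a set $B$, define
$$
\beta(\theta,B)=\theta P_1(B)-P(B)=(\theta-\pi)P_1(B)-\nu(B).\tag{1}
$$

Our procedure uses a subroutine $\mathrm{Search}(\theta,G,s)$, which returns a set $A\in\mathcal C$ or the answer "none".

- The answer $A$ is *correct* if $\beta(\theta,A\cap G)\ge s/\Lambda$.
- The answer "none" is *correct* if $\beta(\theta,A\cap G)\le3s/\Lambda$ for all $A\in\mathcal C$.
- The call is *legal* if $\nu(G)\le s$ and $|\theta-\pi|\le s$.

Fix an accuracy $\varepsilon\in[2/N,1]$. Start with $s=1$, $\theta=1$ and $G$ equal to the whole space. While $s\ge\varepsilon$, perform the following stage.

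1. Call $\mathrm{Search}(\theta',G,s)$ for $\theta'=\theta-js/8$, $j=0,\dots,8$. Let $\theta^-$ be the largest $\theta'$ with answer "none", or $\theta-s$ if there is no such value. Put $\theta^+=\theta^-+s/4$.
2. Start from $G^+=\emptyset$. Repeatedly call $\mathrm{Search}(\theta^+,G\setminus G^+,s)$ and, if it returns $A$, add $A\cap G$ to $G^+$. Stop at the answer "none", or after $\Lambda+1$ calls.
3. Replace $(\theta,G,s)$ by $(\theta^+,G^+,s/2)$.

The output is the final $\theta$.

**Lemma 3.** *Suppose that some $A^\circ\in\mathcal C$ has $\nu(A^\circ)\le\varepsilon/\Lambda$ and $P_1(A^\circ)\ge3\gamma/4$. Then every call preceded only by correct answers is legal. If all answers are correct, the output is within $\varepsilon$ of $\pi$.*

The runs under all possible answers form a tree determined by $\mathcal C$ and $\varepsilon$. There are at most $\log_2N$ stages, so its depth is at most $\Lambda^2$. Each node has at most $2^\Lambda$ children, and all values of $\theta$ in the tree lie in $[-1,2]$.

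### 2.4 Search by polynomials of low degree

In a legal call, (1) restricted to $G$ is a signed measure of total mass at most $2s$. Its negative-class part is represented by the negative points hidden in the unlabeled data. We cannot identify these points, but a small number of them suffices, so we can list all the possibilities. Put $\delta=1/(15\Lambda^2)$.

**Lemma 4.** *From $\mathcal C$ and the second part of the data, one can construct a set $\mathcal N$ of at most $e^{O(\Lambda^6)}$ functions $v:\mathcal C\to\mathbb R$ with the following property. Except with probability at most $\exp(O(\Lambda^3)-N_0\delta^2\varepsilon/3)$, every legal call $(\theta,G,s)$ in the tree has a $v\in\mathcal N$ with*
$$
\max_{A\in\mathcal C}\big|\beta(\theta,A\cap G)/s-v(A)\big|\le6\delta.\tag{2}
$$

Call a set of the form $\{A\in\mathcal C:v(A)\ge\tau\}$, with $v\in\mathcal N$ and $\tau\in\mathbb R$, a *pattern*. There are at most $e^{O(\Lambda^6)}$ patterns. Choose an integer $2\le k=O(\Lambda^6)$ such that their number is less than $(3/2)^k$. Then choose a chain
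$$
\mathcal C=\mathcal C_0\supset\mathcal C_1\supset\dots\supset\mathcal C_r=\emptyset,\qquad |\mathcal C_{i+1}|=\lfloor|\mathcal C_i|/2\rfloor,\qquad r\le\Lambda,
$$
such that every pattern with at least $k$ members in $\mathcal C_i$ meets $\mathcal C_{i+1}$. This is possible because a uniformly random choice of $\mathcal C_{i+1}$ misses a given such pattern with probability at most $(2/3)^k$.

For a call $(\theta,G,s)$, define the bits of level $i<r$ by
$$
z_{i,A}=\mathbf 1\big\{\tilde\beta(\theta,A\cap G)/s\ge\tau_i\big\},\qquad A\in\mathcal C_i,\qquad \tau_i=2/\Lambda-14\delta i .
$$
Order $\mathcal C$ arbitrarily. We answer "none" if all bits vanish. Otherwise we take the last level with a nonzero bit and return the first $A$ whose bit at that level is nonzero.

For a list $z$ of bits, let $Z(z)=\sum_{j<k}(-1)^je_j(z)$, where $e_j$ is the $j$th elementary symmetric polynomial. If fewer than $k$ bits are nonzero, then $Z(z)=\mathbf 1\{z=0\}$. Writing $z_i$ for the list at level $i$, define
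$$
p_{\rm none}=\prod_{i<r}Z(z_i),\qquad 
p_A=\sum_{i:\,A\in\mathcal C_i}z_{i,A}\,Z\big((z_{i,A'})_{A'<A}\big)\prod_{i<j<r}Z(z_j).
$$

**Lemma 5.** *If $M\le N^2$, each of these polynomials has weight at most $e^{O(\Lambda^8)}$. Suppose that (2) holds for some $v\in\mathcal N$, and that*
$$
\max_{A\in\mathcal C}\big|\tilde\beta(\theta,A\cap G)-\beta(\theta,A\cap G)\big|\le\delta s.\tag{3}
$$
*Then the answer is correct, its polynomial equals one, and all the other polynomials equal zero.*

Label each edge of the tree by the polynomial of the corresponding answer, and let
$$
S=\sum_{\text{leaves}}(\text{output at the leaf})\prod_{\text{edges leading to the leaf}}p_{\rm edge}.\tag{4}
$$
Our estimator is obtained by applying Lemma 2 to $S$, using the third part of the data.

## 3 Theoretical analysis

Section 3.1 bounds the bias of the new estimator, and Section 3.2 gives lower bounds for the class prior. Section 3.3 treats the best possible estimate without an anchor. The proofs are collected in Appendix A.

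### 3.1 Upper bound for the class prior

**Theorem 1 (Bias with an anchor, upper bound).** *Take any finite or countable basis for which $\{A_\ell\}$ has VC dimension at most $V$, and let $\Lambda=\lceil200V\log N/\gamma\rceil$. If $\kappa\ge C\Lambda^{10}$, then*
$$
\mathrm{Bias}_K(\mathcal A)\le\frac{C\Lambda^{14}}{\sqrt{N\kappa}} .
$$
*For every $N\ge3$, we have $\mathrm{Bias}_\infty(\mathcal A)\le C\Lambda^{14}/N$.*

Theorem 1 assumes no gap between the anchor and the other basis functions. Any number of ratios $u_\ell/a_\ell$ may lie within $N^{-1/2}$ of $\pi$, so the anchor cannot in general be identified from the data. We have not optimized the exponent of $\Lambda$.

### 3.2 Lower bounds for the class prior

**Theorem 2 (Bias with an anchor, lower bounds).** *Let $\gamma\le1/4$ and $3\le b\le e^N$. There is a basis of $b$ indicator functions with the following properties, even if $P_1$ is known.*

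*(i) $\displaystyle \mathrm{Bias}_\infty(\mathcal A\cap\mathcal P)\ge\frac cN\max\Big\{1,\frac{\log b}{\log^2N}\Big\}$.*

*(ii) If $b\ge N^8$ and $K\le(\log b)/8$, then $\mathrm{Bias}_K(\mathcal A\cap\mathcal P)\ge c\sqrt{\log b/N}$.*

Part (i) shows that the power of $N$ in Theorem 1 is optimal. With $b=2^V$, it also shows that a polynomial dependence on $V$ is necessary.

For fixed $\gamma$ and $b\ge N^8$, part (ii) and Proposition 1 show that $\hat\theta_\lambda$ has the optimal order of bias among estimators bounded by $b^{1/8}$. Theorem 1 gives a smaller order once magnitudes $\exp(\mathrm{polylog}\,b)$ are allowed, provided that $N$ exceeds a fixed power of $\log b$.

### 3.3 Bias for the best possible estimate

**Theorem 3 (Bias without an anchor).** *Let $\rho\le1$. Every basis of size $b$ satisfies*
$$
\mathrm{Bias}_K(\mathcal P)\le C\rho\,\min\Big\{1,\frac{b^{1/4}\log N}{\sqrt\kappa}\Big\}.
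$$
*For the coordinate functions on $\{0,1\}^b$, even if $P_1$ is known,*
$$
\mathrm{Bias}_K(\mathcal P)\ge\frac{c\,\rho}{\log^2(bN)}\,\min\Big\{1,\frac{b^{1/4}}{\sqrt\kappa}\Big\},
$$
*and $\mathrm{Bias}_\infty(\mathcal P)\ge c\rho$ when $b\ge N^3$.*

For fixed $\gamma$, the least bias on $\mathcal P$ is thus $\min\{N^{-1/2},\,b^{1/4}/N\}$ up to logarithmic factors. For $b\ge N^3$, no bias correction improves the worst case of $\hat\theta_\lambda$ by more than a constant factor.

Theorems 1 and 3 concern the same function of the means $(a_\ell,u_\ell)$. They differ because an anchor makes $P-\theta^\circ P_1$ a non-negative *measure*. In $\mathcal P$, only its $b$ integrals against the basis need be non-negative.

## 4 Related work

Blanchard et al. (2010) showed that the class prior has no uniform rate of estimation under identifiability alone. Rates were obtained under anchor or separability conditions by Scott (2015), Ramaswamy et al. (2016) and Garg et al. (2021). These results control the absolute error, so the bounds they imply for the bias are at best of order $N^{-1/2}$. We know of no earlier bound below that order under the anchor condition alone.

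The largest of several means generally has no unbiased estimator (Blumenthal and Cohen, 1968; see also Hirano and Porter, 2012). Doss and Sethuraman (1989) showed that vanishing bias then forces diverging variance, and Derumigny and Schmidt-Hieber (2023) developed general lower bounds for the bias–variance trade-off. van Hasselt (2013) and Viakhirev et al. (2026) bound the bias of estimators based on selection or cross-validation. Our results optimize over all estimators and allow arbitrary dependence between the basis functions.

Several ingredients come from elsewhere:

- The real analogue of Lemma 1 is the approximation of monomials by Newman and Rivlin (1976). Our proof for complex variables adapts the iteration of Eyre and Milton (1999). A related product of a reflection and a phase appears in Kothari and O'Donnell (2023).
- Lemma 4 uses Maurey's sampling argument.
- Successive halving is the device behind the probabilistic polynomials for OR of Aspnes et al. (1994). We need a version that is exact on every legal call, which is the purpose of the data-dependent chain and the decreasing thresholds.
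- The exponent $1/4$ in Theorem 3 has the same origin as in the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018). The upper bound follows Sherstov's outline, with Lemma 1 in place of his approximation of conjunctions.
- Our lower bounds use Markov's inequality as in Nisan and Szegedy (1994). One-sided priors obtained by duality were used by Carpentier et al. (2021) to bound the risk of estimating a minimum of Gaussian means.

## 5 Conclusion

We studied how far the systematic error of class-prior estimation can be reduced. For large bases, the penalized $L_1$-distance method already has the optimal order of bias for its own population target. For the class prior, the optimal bias is instead $1/N$ up to logarithmic factors.

Our estimator is not a practical method: it is computationally expensive and, by Theorem 2, necessarily takes large values. The exact dependence of the least bias on $V$ and $\gamma$ remains open.

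## A Proofs

We use Bernstein's concentration inequality in the following form. An average of $n$ i.i.d. $[0,1]$-valued variables with mean at most $v$ deviates from its mean by more than $tv$ with probability at most $2e^{-nvt^2/3}$, for $0<t\le1$.

### A.1 Proof of Proposition 1

Let $0<t\le1/2$. Except with probability $4be^{-\gamma Nt^2/3}$, all $\ell$ satisfy
$$
|\hat a_\ell-a_\ell|\le ta_\ell,\qquad |\hat u_\ell-u_\ell|\le t\max\{a_\ell,u_\ell\}.
$$
A ratio $u_\ell/a_\ell\le1$ is then estimated within $4t$, and a ratio above one has an estimate of at least $1-2t$. Hence $|\hat\theta_0-\theta^\circ|\le4t$.

For $\lambda>0$, the derivative of the objective is $(2/\lambda)\sum_\ell\hat a_\ell\max\{0,\hat\beta_\ell(\theta)\}-1$. It is negative below $\hat\theta_0$. Since $\hat a_\ell\ge\gamma/2$, it is positive at any $\theta\le1$ above $\hat\theta_0+2\lambda/\gamma^2$. Thus
$$
\Pr\big(|\hat\theta_\lambda-\theta^\circ|>4t+2\rho\big)\le\min\{1,4be^{-\gamma Nt^2/3}\}.
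$$
This holds trivially for $t>1/2$ as well. Integration gives the claim. ∎

### A.2 Proof of Lemma 1

If $M\le2D$, take $h=w_1\cdots w_M$. Otherwise put $\tau=D/(4M)<1/8$ and $r=\sqrt{1-\tau^2}$. Write $w=w_1$ and $z=\mathbb Ew$. For $t\in[0,2\pi]$, let
$$
g=1-re^{it}w,\qquad y=\frac1{\mathbb Eg}=\frac1{1-re^{it}z}.
$$
The geometric series gives
$$
z^M=\frac{r^{-M}}{2\pi}\int_0^{2\pi}e^{-iMt}\,y\,dt,\qquad \frac1{2\pi}\int_0^{2\pi}\operatorname{Re}y\,dt=1.\tag{5}
$$

*Step 1: a series for $y$.* Since $|1-g|\le r$, we have $2\operatorname{Re}g\ge|g|^2+\tau^2\ge|g+\tau|^2/2$. Therefore $\Gamma=(g-\tau)/(g+\tau)$ satisfies
$$
1-|\Gamma|^2=\frac{4\tau\operatorname{Re}g}{|g+\tau|^2}\ge\tau .
$$
Work in the complex $L_2$ space of the distribution of $w$. The operator $Rf=f-2\,\mathbb Ef$ is an isometry with $R^2=I$. Hence $U=R\Gamma$ has norm at most $e^{-\tau/2}$. Direct substitution shows that $f=y(g+\tau)$ satisfies
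$$
(I-U)f=2,\qquad \mathbb Ef=1+\tau y,\qquad \|f\|^2\le4|y|^2\operatorname{Re}\mathbb Eg=4\operatorname{Re}y .
$$

*Step 2: truncation.* Define
$$
\bar f=\frac2D\sum_{n=D}^{2D-1}\sum_{j<n}U^j1=f-\frac1D(I-U)^{-1}(U^D-U^{2D})f,\qquad \bar y=\frac{\mathbb E\bar f-1}{\tau}.
$$
For the bilinear form $\mathbb E[v_1v_2]$, the transpose of $U$ is $\Gamma R$. Moreover,
$$
(I-\Gamma R)(-Rf/2)=-R(I-U)f/2=1 .
$$
It follows that $|\mathbb E(I-U)^{-1}v|\le\|f\|\,\|v\|/2$ for every $v$. Consequently,
$$
|y-\bar y|\le\frac{\|f\|^2e^{-\tau D/2}}{\tau D}\le\frac{4e^{-\tau D/2}}{\tau D}\operatorname{Re}y .
$$
Put $x=D^2/(16M)\ge1$. Then $\tau D=4x$ and $r^{-M}\le e^{M\tau^2}=e^x$. Replacing $y$ by $\bar y$ in the first formula of (5) therefore changes it by at most $e^{-x}/x\le e^{-x}$.

*Step 3: estimation.* Expand each factor $R=I-2\mathbb E$. This writes $\mathbb EU^j1$ as a combination of products of at most $j$ moments of $\Gamma$, with coefficients of total absolute value at most $3^j$. Estimate the different moments in each product from different observations. Since $|\Gamma|\le1$, we obtain an unbiased estimator of $\bar y$ bounded by $9^D/\tau$.

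Insert this estimator into (5) to define $h$. As $x\le D/32$ and $1/\tau\le D/4$, we get $|h|\le e^x9^D/\tau\le e^{3D}$. ∎

### A.3 Proof of Lemma 2

Let $g=\lceil n/\kappa'\rceil$ and $D=\lfloor\kappa'/8\rfloor\ge\kappa'/16$. The sample contains $2D+1$ disjoint blocks of size $g$. Write $M=gM'+M''$ with $0\le M''<g$. If $M'=0$, take $T=S$. Otherwise the bound on $M$ gives $D^2/(16M')\ge2H$.

A term $\prod_iw(\omega_i)$ has mean $(z^g)^{M'}z^{M''}$, where $z=\mathbb Ew(\omega_1)$. Estimate the first factor by applying Lemma 1 to the products of $w$ over the first $2D$ blocks. Estimate the second factor by a product over $M''$ pairs of the last block. The product of the two estimates is bounded by $e^{3D}$ and has bias at most $e^{-2H}$.

Sum with the coefficients of $S$ and take the real part. The result is bounded by $e^{H+3D}\le e^{\kappa'}$ and has bias at most $e^{-H}$. ∎

### A.4 Proof of Lemma 3

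We show by induction that, as long as the answers are correct, the state after $j$ stages satisfies
$$
\nu(G)\le s,\qquad \theta-s\le\pi\le\theta,\qquad P_1(A^\circ\cap G)\ge3\gamma/4-32j/\Lambda .
$$
The last quantity is at least $\gamma/2$, because $j\le\log_2N$. The claim is clear for $j=0$.

The calls in step 1 are legal. By (1), no set is a correct answer when $\theta'\le\pi$. Thus "none" occurs, and $\theta^-\ge\pi-s/8$. Correctness at $\theta^-$, applied to $A^\circ$, gives
$$
(\theta^--\pi)P_1(A^\circ\cap G)\le3s/\Lambda+\nu(A^\circ)\le4s/\Lambda .
$$
Hence $\theta^--\pi\le8s/(\gamma\Lambda)\le s/8$, and so
$$
s/8\le\theta^+-\pi\le3s/8.
$$

The calls in step 2 are therefore legal. The pieces added to $G^+$ are disjoint, and each piece $B$ has $\beta(\theta^+,B)\ge s/\Lambda$. By (1), each has $P_1(B)\ge1/\Lambda$, so step 2 ends with "none". Summing over the pieces gives $\beta(\theta^+,G^+)\ge0$, whence $\nu(G^+)\le\theta^+-\pi\le s/2$.

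Finally, correctness of the last answer gives
$$
(s/8)\,P_1\big((A^\circ\cap G)\setminus G^+\big)\le4s/\Lambda.
$$
The stage thus loses at most $32/\Lambda$ of the mass of $A^\circ$. This completes the induction. At termination, $|\theta-\pi|\le s<\varepsilon$. ∎

### A.5 Proof of Lemma 4

Choose an integer $m=O(\Lambda^5)$ with $2|\mathcal C|e^{-m\delta^2/2}<1$. Let $\mathcal N$ consist of all functions
$$
v(A)=\frac\alpha m\sum_{i=1}^m\mathbf 1\{y_i\in A\}-\frac{\alpha'}m\sum_{i=1}^m\mathbf 1\{y_i'\in A\}.
$$
Here $\alpha,\alpha'\in\delta\mathbb Z\cap[-2,2]$, and the $y_i,y_i'$ are any of the $2N_0\le N$ points in the second part. Then $|\mathcal N|\le(1+4/\delta)^2N^{2m}\le e^{O(\Lambda^6)}$.

For the analysis only, reveal the labels of the unlabeled points in this part. Let $\hat\nu$ put mass $1/N_0$ on each negative point, and let $\hat P_1$ be the empirical distribution of the positive sample in this part. For a legal call and a set $B\subseteq G$, each of the inequalities
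$$
|\hat\nu(B)-\nu(B)|\le\delta s,\qquad |\hat P_1(B)-P_1(B)|\le\delta
$$
fails with probability at most $2e^{-N_0\delta^2\varepsilon/3}$. The tree is independent of the second part and has at most $e^{O(\Lambda^3)}$ nodes. Take a union bound over its legal calls and the sets $B=G$ and $B=A\cap G$.

On the resulting event, $\beta(\theta,A\cap G)/s$ is within $2\delta$ of
$$
\frac{\theta-\pi}{s}\hat P_1(A\cap G)-\frac1s\hat\nu(A\cap G).
$$
As a function of $A$, each of these two terms is a probability measure on the observed points times a number in $[-2,2]$. By Hoeffding's inequality and the choice of $m$, such a probability measure is within $\delta/2$, uniformly on $\mathcal C$, of the empirical distribution of some $m$ of its atoms.

This replacement costs at most $\delta$ per term. Rounding the multiplier costs at most another $\delta$ per term, which proves (2). ∎

### A.6 Proof of Lemma 5

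A level has at most $2^\Lambda$ bits, each of weight at most $N^2+1$. Each factor $Z$ therefore has weight at most $e^{O(\Lambda k)}$. Each polynomial is a sum of at most $\Lambda$ products of at most $\Lambda+1$ factors, so its weight is at most $e^{O(\Lambda^2k)}\le e^{O(\Lambda^8)}$.

Assume (2) and (3). If $z_{i,A}=1$, then $\beta(\theta,A\cap G)/s\ge\tau_i-\delta\ge1/\Lambda$. If level zero vanishes, then $\beta(\theta,A\cap G)/s\le2/\Lambda+\delta\le3/\Lambda$ for all $A$. Hence the answer is correct.

Suppose that level $i$ has at least $k$ nonzero bits. The corresponding sets belong to the pattern $\{v\ge\tau_i-7\delta\}$, which therefore contains some $A\in\mathcal C_{i+1}$. For this set,
$$
\tilde\beta(\theta,A\cap G)/s\ge\tau_i-14\delta=\tau_{i+1},
$$
so level $i+1$ has a nonzero bit. Thus the last nonzero level $i^*$, if there is one, has fewer than $k$ nonzero bits.

In that case $Z(z_{i^*})=0$. This annihilates $p_{\rm none}$ and all terms of $p_A$ with $i<i^*$. The terms with $i>i^*$ vanish because $z_{i,A}=0$. The term with $i=i^*$ is one for the first nonzero bit of that level and zero otherwise.

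If all bits vanish, then $p_{\rm none}=1$ and every $p_A=0$. ∎

### A.7 Proof of Theorem 1

By Lemma 5 and the size of the tree, the statistic (4) has weight at most $e^H$ with $H=C_1\Lambda^{10}$. The constant $C_1\ge1$ does not depend on $\varepsilon\in[2/N,1]$ or on $M\le N^2$. Put
$$
\kappa'=\min\{\kappa,N_0\},\qquad M=\Big\lfloor\frac{N_0\kappa'}{8192H}\Big\rfloor,\qquad \varepsilon=\frac{C_2\Lambda^4H}{\sqrt{N\kappa}},
$$
with $C_2$ large. We may assume $\varepsilon\le1$, since otherwise a constant estimator suffices. The condition $\kappa\ge C\Lambda^{10}$ ensures that Lemma 2 applies with $n=N_0$, and that $M\ge cN\kappa/H$.

We claim that each of the following three events fails with probability at most $e^{-2H}$.

*(a) The hypothesis of Lemma 3 holds.* We use the following bound of Blumer et al. (1989). For a countable family of VC dimension at most $V$ and $n\ge8/\xi$, the probability that $n$ i.i.d. points miss some member of measure greater than $\xi$ is at most $2(2n+1)^V2^{-\xi n/2}$.

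Let $A^*$ be the anchor. Apply the bound to $\{A_\ell\triangle A^*\}$ under both $P$ and $P_1$, with $n=N_0$ and $\xi=\varepsilon/\Lambda$. Since $N_0\xi\ge cC_2H$, the failure probability is small enough. The member $A^\circ\in\mathcal C$ with the same trace as $A^*$ then satisfies
$$
\nu(A^\circ)\le P(A^\circ\triangle A^*)\le\xi,\qquad P_1(A^\circ)\ge\gamma-\xi\ge3\gamma/4 .
$$

*(b) Every legal call satisfies (2).* This follows from Lemma 4, because $N_0\delta^2\varepsilon\ge cC_2H$.

*(c) Every call satisfies (3).* The summands of $\tilde\beta$ are bounded by 3. Hoeffding's inequality and a union bound give a failure probability of at most $\exp(O(\Lambda^3)-cM\delta^2\varepsilon^2)$. Here $M\delta^2\varepsilon^2\ge cC_2^2H$.

Suppose that all three events occur, and follow the answers of Section 2.4 from the root. Lemmas 3 and 5, applied alternately, show that every call on this path is legal and every answer is correct. The polynomials along the path equal one. Any other path has a zero factor at the first edge where it leaves this one. Hence $|S-\pi|\le\varepsilon$.

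Since $|S|\le e^H$ always,
$$
|\mathbb ES-\pi|\le\varepsilon+3e^{-2H}(e^H+1).
$$
Apply Lemma 2 conditionally on the first two parts of the data. We obtain $|T|\le e^\kappa$ and $|\mathbb ET-\pi|\le\varepsilon+7e^{-H}\le2\varepsilon$.

For $K=\infty$, this proves the last assertion when $N\ge C\Lambda^{10}$. For smaller $N$, that assertion is trivial. ∎

### A.8 A bound on estimators with bounded bias

In the lower bounds, $P_1$ is fixed and the domain is finite. We average $T$ over the positive sample and over permutations of the unlabeled sample. This preserves the bias and does not increase $\max|T|$. We may assume that the worst-case bias $B$ is at most one.

Consider the symmetric multilinear form $\bar T(R_1,\dots,R_N)=\int T\,d(R_1\otimes\dots\otimes R_N)$. For any convex set of admissible unlabeled distributions,
$$
|\bar T(R_1,\dots,R_N)|\le2(2e)^N\quad\text{for all }R_1,\dots,R_N\text{ in that set}.\tag{6}
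$$
Indeed, $|\bar T(R,\dots,R)|\le2$ on the set, and polarization gives
$$
\bar T(R_1,\dots,R_N)=\frac1{N!}\sum_{I\subseteq[N]}(-1)^{N-|I|}\,\bar T\Big(\sum_{i\in I}R_i,\dots,\sum_{i\in I}R_i\Big).
$$
Each summand is at most $2N^N$ in absolute value.

We also use Markov's inequality: a polynomial of degree $k$ bounded by one on an interval of length $l$ has derivative bounded there by $2k^2/l$.

### A.9 Proof of Theorem 2

Let $d=\lfloor(b-1)/2\rfloor\ge b/4$. The domain is $\{*\}\cup\{-1,1\}^d$. The basis consists of the indicators of $\{*\}$ and of the $2d$ half-cubes $\{x_\ell=\pm1\}$, with one repeated if $b$ is even.

Let $U$ be uniform on the cube. For $J\subseteq[d]$, let $U_J$ be uniform on $\{x:x_\ell=1\text{ for all }\ell\in J\}$. Put
$$
P_1=(\delta_*+U)/2,\qquad P_{t,J}=P_1+t(U_J-U)/2,
$$
where $\delta_x$ is the point mass at $x$. For $t\in[0,1]$, these problems belong to $\mathcal A\cap\mathcal P$, with $\pi=1-t$ if $J\ne\emptyset$ and $\pi=1$ otherwise. For a singleton $J$, symmetry allows all $t\in[-1,1]$, with $\pi=1-|t|$. Hence
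$$
f(t)=\frac1d\sum_{\ell=1}^d\mathbb E_{P_{t,\{\ell\}}}T=\sum_{j=0}^Nf_jt^j
$$
is within $B$ of $1-|t|$ on $[-1,1]$.

*Part (ii).* Take $t=\sqrt{\log d/N}\le1$. The $\chi^2$-divergence of $d^{-1}\sum_\ell P_{t,\{\ell\}}^{\otimes N}$ from $P_1^{\otimes N}$ is
$$
\big((1+t^2/2)^N-1\big)/d\le d^{-1/2}.
$$
Thus $|f(t)-f(0)|\le b^{1/8}d^{-1/4}\le\sqrt2/N\le t/2$, and $B\ge t/4$.

*Part (i).* Polynomials of degree $N$ cannot approximate $|t|$ on $[-1,1]$ better than $c/N$ (Bernstein, 1914). So $B\ge c/N$, and it remains to treat $\log b\ge C\log^2N$ with $C$ large. Put $k=\lfloor\log d/(10\log N)\rfloor$. We show that $|f_j|\le1/4$ for $1\le j\le k$.

Every mixture of $P_1$ with a distribution on the cube has the anchor $\{*\}$. These mixtures form a convex set, and $\delta_*=2P_1-U$. By (6), $|T|\le2(6e)^N\le e^{4N}$.

Let $c_j(J)$ be the coefficient of $t^j$ in $\mathbb E_{P_{t,J}}T$. Repeated use of Markov's inequality on $[0,1]$ gives $|c_j(J)|\le2(2N^2)^j$. Also
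$$
c_j(J)=\binom Nj\int T\,d\Big(\big(\tfrac{U_J-U}2\big)^{\otimes j}\otimes P_1^{\otimes(N-j)}\Big)=\int T_j\,dU_J^{\otimes j},
$$
for a function $T_j$ that does not depend on $J$ and satisfies $|T_j|\le e^{5N}$.

Let $J$ contain each index independently with probability $q$, and put $F_j(q)=\mathbb E\,c_j(J)$. Since $c_j(\emptyset)=0$, we have $F_j'(0)=d\,f_j$.

After averaging over $J$, the measure $U_J^{\otimes j}$ describes a $j\times d$ matrix with independent columns. Each column has density $1+q\chi$ relative to the uniform distribution, where
$$
\chi=2^j\,\mathbf 1\{\text{all entries are }1\}-1.
$$
The function $\chi$ has mean zero and second moment at most $2^j\le d^{1/4}$. By orthogonality and the Cauchy–Schwarz inequality, the coefficient of $q^i$ in $F_j$ is at most $e^{5N}d^{5i/8}$ in absolute value.

On $[0,d^{-5/8}/e]$, the terms of degree above $6N$ therefore sum to at most one in absolute value. Markov's inequality for the remaining polynomial gives
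$$
|f_j|\le CN^2(2N^2)^jd^{-3/8}\le CN^2d^{3/10-3/8}\le1/4 .
$$

For the higher coefficients, we use Bernstein's growth inequality. Since $|f|\le2$ on $[-1,1]$, it gives
$$
|f(z)|\le2\big(|z|+\sqrt{1+|z|^2}\big)^N\le2e^{N|z|}\qquad(z\in\mathbb C).
$$
Cauchy's estimate then yields $|f_j|\le2(eN/j)^j$. At $t=k/(e^2N)\le1/70$, we obtain
$$
|f(t)-f(0)|\le t/3+2e^{-k}\le t/2,
$$
because $k$ exceeds a large multiple of $\log N$. Hence $B\ge t/4\ge c\log b/(N\log N)$. ∎

### A.10 Proof of Theorem 3, upper bound

Proposition 1 gives the bound $C\rho$. For the other bound, let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil2\sqrt b\log(2N)\rceil$, and put
$$
q(y)=\frac{\mathsf T_k(1+1/b-y)}{\mathsf T_k(1+1/b)} .
$$
The denominator is at least $(1+b^{-1/2})^k/2\ge N$. Thus $q(0)=1$ and $|q|\le1/N$ on $[1/b,1]$. On a virtual sample of size $M\le N^2$, define
$$
S=\frac1N\sum_{j=1}^Nq\Big(\frac1b\sum_{\ell=1}^b\mathbf 1\{\tilde\beta_\ell(j/N)>0\}\Big).
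$$
The argument of $q$ vanishes exactly when $j/N\le\tilde\theta_0$, the virtual version of $\hat\theta_0$. Hence $|S-\tilde\theta_0|\le2/N$.

The Chebyshev recurrence bounds the weight of $S$ by $(3M+9)^k\le e^H$, where $H=C\sqrt b\log^2N$. If $\kappa<8192H$, the bound $C\rho$ already proves the claim. Otherwise take $M=\lfloor N\kappa/(8192H)\rfloor$. Lemma 2 and Proposition 1 give an estimator with bias at most
$$
C\sqrt{\frac{\log b}{\gamma M}}+\frac3N\le C\rho\,\frac{b^{1/4}\log N}{\sqrt\kappa}.\qquad∎
$$

### A.11 Proof of Theorem 3, lower bounds

Let $P_1$ have independent Bernoulli$(\gamma)$ coordinates. Every $P$ on $\{0,1\}^b$ is then admissible, so (6) allows us to assume $|T|\le e^{3\kappa}$.

*Step 1: reduction to Poisson counts.* For $y\in[0,\infty)^b$, let $P$ have independent coordinates with means $1-e^{-y_\ell^2/N}$. Its sample can be generated from independent counts $Y_\ell\sim\mathrm{Poi}(y_\ell^2)$. To do so, throw $Y_\ell$ balls uniformly into the $N$ rows of column $\ell$, and set the occupied entries to one. Thus we may regard $T$ as a function of $Y$, with the same bound.

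Fix $y_b=y_0:=\sqrt{\gamma N/2}$. Then
$$
\theta^\circ=\Psi\big(\min_\ell y_\ell\big),\qquad \Psi(y)=(1-e^{-y^2/N})/\gamma .
$$
We use $m=1$ for the first lower bound and $m=\max\{1,(\log b)/3\}$ for the second. With $C_3$ large, define
$$
w=\frac{e^{-m}}4,\quad k=\Big\lfloor\frac{\sqrt{w(b-1)}}3\Big\rfloor,\quad L_0=C_3\log(bN),\quad L=2L_0+\frac{6\kappa}{k+1},\quad \eta=\frac{m^2}{64L_0\sqrt L}.
$$
Since $\rho\le1$, we have $\eta\le\sqrt m/64\le y_0$. Put $y_1=y_0-\eta$. Then
$$
\Delta:=\Psi(y_0)-\Psi(y_1)\ge\eta/(4y_0).
$$
Finally, let $\Omega(y)=e^{L_0}$ for $0\le y<y_0$, and $\Omega(y)=1$ for $y\ge y_0$.

*Step 2: an analytic bound.* Suppose that $|h_j|\le e^L$ for all $j$, and that
$$
f(y)=e^{-y^2}\sum_{j\ge0}h_j\,y^{2j}/j!
$$
satisfies $|f|\le\Omega$ on $[0,\infty)$. We claim that $|f(y_1)|\le e^m$.

The function $f$ is even and entire, with $|f(y)|\le\exp(L+2(\operatorname{Im}y)^2)$. It is thus bounded by $e^{L_0}$ on the real line and by $e^{3L}$ on $|\operatorname{Im}y|\le\sqrt L$. The three-lines theorem gives $|f|\le e^{4L_0}$ on $|\operatorname{Im}y|\le r$, where $r=L_0/\sqrt L$.

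Consequently, $u\mapsto f(y_0+r\sin^2u)$ is bounded by one on the real line and by $e^{4L_0}$ on $0\le\operatorname{Im}u\le1/2$. A second application of the three-lines theorem gives
$$
|f(y_0-r\sinh^2v)|\le e^{8L_0v},\qquad 0\le v\le1/2 .
$$
Since $\eta\le r\sinh^2(m/(8L_0))$, the claim follows.

*Step 3: two priors.* Put $A=2e^m$. There is a finitely supported signed measure $\sigma$ on $[0,\infty)$ with
$$
\int\Omega\,d|\sigma|\le A,\qquad \Big\|\mathrm{Poi}(y_1^2)-\int\mathrm{Poi}(y^2)\,d\sigma(y)\Big\|_1\le Ae^{-L}.\tag{7}
$$
To see this, consider the sequences within $\ell_1$-distance $Ae^{-L}$ of some mixture $\int\mathrm{Poi}(y^2)\,d\sigma$ with $\int\Omega\,d|\sigma|\le A$. They form a convex set with nonempty interior. If it did not contain $\mathrm{Poi}(y_1^2)$, the Hahn–Banach theorem would give a nonzero bounded sequence $h$ whose function $f$ satisfies
$$
f(y_1)\ge A\Big(\sup_{y\ge0}|f(y)|/\Omega(y)+e^{-L}\|h\|_\infty\Big).
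$$
After normalizing the bracket to one, this contradicts Step 2.

The total mass of $\sigma$ is within $Ae^{-L}$ of one. Add an atom at $y_0$ to make it exactly one, which at most doubles both bounds in (7). As $w=1/(2A)$, the following are probability measures, where $\alpha=1-w\sigma_+([0,\infty))\ge0$:
$$
\mu_0=w\sigma_++\alpha\delta_{y_0},\qquad \mu_1=w\delta_{y_1}+w\sigma_-+\alpha\delta_{y_0}.
$$
Their Poisson mixtures are within $e^{-L}$ in $\ell_1$. Apart from the component $w\delta_{y_1}$, each has mass at most $e^{-L_0}$ below $y_0$.

*Step 4: a polynomial in the mixing weight.* For $t\in[0,1]$, draw the first $b-1$ coordinates independently from $(1-t)\mu_0+t\mu_1$. The probability that some coordinate comes from the component $w\delta_{y_1}$ is $g(t)=1-(1-wt)^{b-1}$. Hence
$$
\big|\mathbb E\theta^\circ-\Psi(y_0)+\Delta g(t)\big|\le be^{-L_0}.
$$

The mean of $T$ is a polynomial in $t$, and its $j$th coefficient is at most $e^{3\kappa}(be^{-L})^j\le e^{3\kappa-Lj/2}$ in absolute value. By the choice of $L$, its truncation $F$ at degree $k$ has error at most $2e^{-L_0}$ on $[0,1]$.

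Put $s=\min\{1,w(b-1)\}\ge1/22$ and $p=(\Psi(y_0)-F)/(\Delta s)$. Then
$$
\max_{[0,1]}|p-g/s|\le\frac{B+(b+2)e^{-L_0}}{\Delta s}.\tag{8}
$$
We have $0\le g/s\le1$ and $g(0)=0$. At $t_0=s/(w(b-1))\le1$, we also have $g(t_0)/s\ge1-1/e$.

If the right-hand side of (8) were at most $0.15$, then $p(t_0)-p(0)\ge0.33$ and $|p-1/2|\le0.65$ on $[0,1]$. But Markov's inequality would give $p(t_0)-p(0)\le1.3k^2t_0\le1.3/9$, a contradiction.

Since $L\le2L_0+6N$, we have $\Delta\ge c/(L_0^{3/2}N)$. For large $C_3$, this gives $(b+2)e^{-L_0}\le0.05\Delta s$. We conclude that
$$
B\ge0.1\,\Delta s\ge\frac{c\,m^2}{L_0\sqrt{\gamma NL}} .
$$

For $m=1$, we have $k+1\ge c\sqrt b$, so $L\le CL_0\max\{1,\kappa/\sqrt b\}$. This gives the first lower bound.

For $b\ge N^3$ and $m=\max\{1,(\log b)/3\}$, we have $k+1\ge cb^{1/3}\ge cN$. Then $m$, $L_0$ and $L$ are all of order $\log b$, and $B\ge c\rho$. ∎
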